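# The Narrowest Funnel for Sampled Memoryless Coupling in Distributed Consensus Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Edge-wise funnel coupling keeps heterogeneous gradient agents inside an arbitrarily narrow funnel without any auxiliary state, provided that they communicate continuously. We ask how narrow a funnel can be guaranteed when the coupling is sampled and held at predetermined times at least $h$ apart, and the local gradients are bounded and Lipschitz. On every connected undirected graph, no memoryless diffusive law, however nonlinear, time-varying, or discontinuous, guarantees an asymptotic width of smaller order than $h^{4/3}$. This order is attained by a law that reads all disagreements, and that is edge-wise when there are two agents. For two agents and continuous edge-wise laws, the optimal order is $h\log\log(1/h)/\log(1/h)$, whereas the funnel coupling itself and linear gains cannot improve on order $h$. Finally, on every connected undirected graph with $N$ nodes, an edge-wise law designed from a spanning tree reaches order $h^{1+1/(8N+7)}$.**

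## I. Introduction

In distributed consensus optimization, $N$ agents seek the minimizer of

$$f:\mathbb{R}^n\to\mathbb{R},\qquad f(x)=\sum_{i=1}^N f_i(x), \tag{1}$$

while agent $i\in\mathcal N:=\{1,\dots,N\}$ knows only $f_i$. The local gradients need not vanish at the minimizer, so the coupling must supply a persistent input that cancels them. This input is usually stored in an auxiliary state [1], [2], and linear time-invariant algorithms cannot do without one [3, Cor. 6]. Lee, Berger, Trenn, and Shim [4], [5] showed that a nonlinear time-varying coupling can. Their edge-wise funnel coupling is a static function of time and of the disagreement on each edge. It keeps that disagreement below a prescribed boundary $\psi(t)$, with bounded input, even if $\psi(t)\to0$.

This paper asks how far such a result can be pushed when the agents exchange information at most once every $h$ time units. Two benchmarks are known from the control of a single plant.

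1) Static high-gain feedback gives an error of order $h$. Sufficient sampling rates for funnel control are derived in [6], and the step-size threshold for its explicit Euler discretization in [7] is at most proportional to the funnel width.
2) A controller that remembers the previous sample gives an error of order $h^2$ [8]. No causal controller does better against Lipschitz disturbances [9, Prop. 2.1].

One might expect the first benchmark to be the limit for a coupling without memory. We show that it is not. For bounded Lipschitz gradients, predetermined sampling times, and two agents, the narrowest funnel has the following order as $h\to0$.

| Memoryless edge-wise law | Order of the width | Result |
|---|---|---|
| linear time-varying gain | $h$ | Proposition 3 |
| funnel coupling of [4] | at least $h$ | Proposition 3 |
| best continuous law | $h\,\dfrac{\log\log(1/h)}{\log(1/h)}$ | Theorem 8 |
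| best law | $h^{4/3}$ | Theorem 5 |

The last lower bound holds on every connected undirected graph, even for laws that read all disagreements in the network, and it is sharp for those laws. On each such graph, edge-wise laws that know a spanning tree also beat order $h$ by a power of $h$ (Theorem 6).

Our constructions store information in the disagreement itself. Signaling through the plant goes back to Witsenhausen [10], and its implementation by quantization to Mitter and Sahai [11]; see also [12]. Time-varying memoryless feedback is known to perform some tasks of dynamic feedback [13]. Olshevsky and Tsitsiklis [14] exclude encodings in the digits of a state from their lower bound for averaging by assuming smoothness. We allow such encodings and determine what they are worth. To our knowledge, neither of the two intermediate orders in the table has appeared before.

Section II defines the problem and reduces it to two recursions. Section III treats arbitrary memoryless laws, Section IV treats continuous ones, and Section V concludes.

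*Notation:* We write $\partial f$ for the gradient, $\mathrm{col}(\cdot)$ for stacked vectors, $x^p$ for the $p$-th component of $x$, and $\mathcal N_i$ for the neighbors of node $i$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The length of an interval $S$ is $|S|$, and $[y]_\delta$ is a multiple of $\delta$ nearest to $y$, taken entrywise. Logarithms are natural. Constants, including those in $O(\cdot)$, depend only on the graph and on $n$.

## II. Problem Setting and Preliminaries

**Assumption 1:** The network has $N\ge2$ nodes, and its graph is connected and undirected. //

**Assumption 2:** Each $f_i$ is differentiable, with $\|\partial f_i(x)-\partial f_i(x')\|\le\|x-x'\|$ and $\|\partial f_i(x)\|_\infty\le1$ for all $x,x'$. //

**Assumption 3:** The sum (1) is strictly convex and has a minimizer. //

These are the assumptions of [4], normalized, together with a bound on the gradients. Some such bound is needed, because the network runs in open loop during the first sampling interval. It only strengthens our lower bounds.

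Given sampling times $0=t_0<t_1<\cdots$ with $h_k:=t_{k+1}-t_k\ge h$, the agents obey

$$\dot x_i(t)=-\partial f_i(x_i(t))+u_{i,k},\qquad t\in[t_k,t_{k+1}). \tag{2}$$

Put $\nu:=(N-1)n$, $e:=\mathrm{col}(x_2-x_1,\dots,x_N-x_1)\in\mathbb R^\nu$, and $e_k:=e(t_k)$. A *memoryless law* consists of sampling times, fixed in advance, and maps $U_{i,k}$ such that

$$u_{i,k}=U_{i,k}(e_k),\qquad \sum_{i=1}^N U_{i,k}=0 .$$

No regularity is required, not even measurability. The law is *edge-wise* if

$$u^p_{i,k}=\sum_{j\in\mathcal N_i}\varphi^p_{ij,k}\big(x_j^p(t_k)-x_i^p(t_k)\big),\qquad \varphi^p_{ji,k}(-s)=-\varphi^p_{ij,k}(s). \tag{3}$$

It is *continuous* if, in addition, every $\varphi^p_{ij,k}$ is continuous. The sampled form of the coupling in [4] is

$$\varphi^p_{ij,k}(s)=\frac{s}{\psi(t_k)-|s|}. \tag{4}$$

As in this example, the maps need only be defined inside the funnel.

A law *enforces* a bounded function $\psi:\mathbb R_{\ge0}\to\mathbb R_{>0}$ if

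$$\forall\, i\in\mathcal N\ \ \forall\, j\in\mathcal N_i:\quad \|x_j(t)-x_i(t)\|_\infty<\psi(t) \tag{5}$$

holds for all $t\ge0$ whenever it holds at $t=0$, for all costs satisfying Assumptions 2 and 3. Let

$$w_{\rm all}(h)\le w_{\rm edge}(h)\le w_{\rm cont}(h)$$

be the infima of $\limsup_{t\to\infty}\psi(t)$ over the funnels that can be enforced by memoryless, edge-wise, and continuous laws, respectively.

**Remark 1:** If the gradients are $L$-Lipschitz and bounded by $\Gamma$, rescaling turns each width $w(h)$ into $(\Gamma/L)\,w(Lh)$. The width also controls the optimization. Since the inputs sum to zero, the average $x_{\rm avg}$ of the states satisfies

$$N\tfrac{d}{dt}f(x_{\rm avg})\le-\|\partial f(x_{\rm avg})\|\Big(\|\partial f(x_{\rm avg})\|-\sum_i\|x_i-x_{\rm avg}\|\Big),$$

as in [4]. Hence the cost decreases as long as its gradient exceeds a constant multiple of $\psi(t)$. //

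All lower bounds rest on the next lemma. It shows that time-invariant convex costs can produce a large constant disturbance plus a small disturbance that is chosen afresh at each step.

**Lemma 2:** Let $h\le1/100$, $\sigma:=h/25$, and $K:=\lfloor 1/(25h)\rfloor$. Let a memoryless law enforce $\psi$, and suppose that

$$(N-1)\limsup_{t\to\infty}\psi(t)<W\le h/100 .$$

Put $g_k(e):=e+h_k\,\mathrm{col}\big(U_{i,k}(e)-U_{1,k}(e)\big)_{i\ge2}$. For every sufficiently large $k_0$ there is a map $F:[0,1/4]^\nu\to\mathbb R^\nu$ with the following property. For all $d\in[0,1/4]^\nu$ and all $\xi_k\in[0,\sigma]^\nu$, the sequence

$$e_{k_0}=F(d),\qquad e_{k+1}=g_k(e_k)+h_k(d+\xi_k),\quad k_0\le k<k_0+K, \tag{6}$$

lies inside the funnel, and in particular in $[-W,W]^\nu$. If the law is continuous, so is $F$. //

*Proof:* We start all agents at zero and use costs that are sums of functions of one component. What follows is done for every component, so we omit its index. Write $d=\mathrm{col}(d_2,\dots,d_N)$ and $\xi_k=\mathrm{col}(\xi_{2,k},\dots,\xi_{N,k})$, and put $d_1=\xi_{1,k}=0$ and $c_i:=1/2+d_i$.

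Call a family of strictly decreasing 1-Lipschitz functions $q_i:\mathbb R\to(c_i-\frac1{100},c_i)$ a *profile*. For every profile, the solution of $\dot x_i=q_i(x_i)+u_{i,k}$ satisfies (5). Otherwise, it would visit only a bounded set before violating (5). To the right of that set, modify $q_i$ so that it remains strictly decreasing and 1-Lipschitz but tends to $-1$. Then $f_i':=-q_i$ defines costs that satisfy Assumptions 2 and 3 and violate (5).

Choose $k_1$ with $(N-1)\psi(t)\le W$ for $t\ge t_{k_1}$. For $k\ge k_1$, integrating $\dot x_i-\dot x_1$ over $[t_k,t_{k+1}]$ gives

$$|d_i+u_{i,k}-u_{1,k}|\le 2W/h+\tfrac1{100}\le\tfrac3{100}.$$

The numbers $d_i+u_{i,k}$ thus differ by at most $6/100$, and their mean is nonnegative. Therefore

$$c_i-\tfrac1{100}+u_{i,k}\ge\tfrac25,\qquad k\ge k_1, \tag{7}$$

and each $x_i$ increases after $t_{k_1}$. The average increases at speed at least $2/5$ at all times, and $|x_i-x_{\rm avg}|\le\Psi:=(N-1)\sup\psi$. Take $k_0$ with $t_{k_0-1}\ge t_{k_1}+5\Psi$. For every profile and every $k\ge k_0-1$, it follows that $x_i(t)\le x_i(t_k)$ for all $t\le t_k$.

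For such $k$, we may prescribe the value of $q_i(x_i(t))$ on $[t_k,t_{k+1}]$. Let $r_i(t)$ be any strictly decreasing $\frac25$-Lipschitz function with values in $(c_i-\frac1{100},c_i)$ and $r_i(t_k)=q_i(x_i(t_k))$. By (7), the curve

$$x_i(t):=x_i(t_k)+\int_{t_k}^t\big(r_i(s)+u_{i,k}\big)\,ds$$

has speed at least $2/5$. Hence $q_i(x_i(t)):=r_i(t)$ redefines $q_i$ to the right of $x_i(t_k)$ as a strictly decreasing 1-Lipschitz function. It extends to a profile, and the solution before $t_k$ is unchanged.

Use $q_i(x)=c_i-\sigma/(1+\exp(-x))$ up to time $t_{k_0-1}$. On the next interval, let $r_i$ decrease linearly to $c_i-\sigma$. This defines $e_{k_0}=F(d)$, which is continuous in $d$ if the law is continuous. For $k_0\le k<k_0+K$ and $\tau:=(t-t_k)/h_k\in[0,1]$, take

$$r_i(t)=c_i-\sigma-5\sigma(k-k_0+\tau)+4\xi_{i,k}\min\{\tau,1-\tau\}.$$

Its slope with respect to $\tau$ lies in $[-9\sigma,-\sigma]$. Since $9\sigma/h<2/5$ and $\sigma(1+5K)<1/100$, this choice is allowed. The mean of $r_i-r_1$ over the interval is $d_i+\xi_{i,k}$, which gives (6). ■

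Whenever we use Lemma 2, we shift the index so that $k_0=0$. A first consequence is that the familiar couplings are limited to order $h$.

**Proposition 3:** Let $N=2$ and let $h$ be sufficiently small. If the funnel coupling (4), or a linear coupling $\varphi^p_{12,k}(s)=\kappa_ks$ with arbitrary gains $\kappa_k$, enforces $\psi$, then $\limsup_{t\to\infty}\psi(t)\ge h/100$. //

*Proof:* Otherwise, apply Lemma 2 with $W=h/100$ and consider one component. For (4), we have $g_k'\le1-2h/\psi(t_k)\le-199$ inside the funnel. For a linear $g_k$, comparing $d=0$ with $d=1/4$ gives $h/4\le2W+2W|g_k'|$, so $|g_k'|\ge11$. In either case, two sequences (6) that differ only in $\xi_0\in\{0,\sigma\}$ end at distance at least $11^{K-1}h\sigma>2W$, a contradiction. ■

For upper bounds we use a scalar problem. Put $\omega:=21\sqrt n\,h$, and consider

$$y_2=a_1,\qquad y_{k+1}=G_k(y_k)+a_k\quad(k\ge2), \tag{8}$$

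where $|a_k|\le1$ and $|a_{k+1}-a_k|\le\omega$ for all $k\ge1$.

**Lemma 4:** Suppose that functions $G_k:\mathbb R\to\mathbb R$ guarantee $|y_k|\le\beta\le1$ for all $k\ge3$ and all such sequences $(a_k)$. Then a memoryless law with $t_k=kh$ enforces a funnel of asymptotic width $O(\beta h+h^2)$. For $N=2$ this law is edge-wise, and it is continuous if the $G_k$ are. //

*Proof:* Along (8) we have $|G_k(y_k)|\le2$, so we may saturate $G_k$ at $\pm2$. Put $G_0=G_1=0$ and $y_k:=e_k/(2h)$. Choose the inputs with zero sum for which

$$\mathrm{col}(u_{i,k}-u_{1,k})_{i\ge2}=2\big(G_k(y_k)-y_k\big),$$

where $G_k$ acts entrywise. For $N=2$ this is of the form (3).

Each entry obeys $y_{k+1}=G_k(y_k)+a_k$, where $a_k$ is the mean over $[t_k,t_{k+1}]$ of a component of $(\partial f_1(x_1)-\partial f_i(x_i))/2$. Thus $|a_k|\le1$. For $k\ge1$ we obtain $\|y_k\|_\infty\le3$, $\|u_{i,k}\|_\infty\le20$, and $\|\dot x_i\|\le21\sqrt n$, whence $|a_{k+1}-a_k|\le\omega$. So (8) applies, and $\|e_k\|_\infty\le2\beta h$ for $k\ge3$.

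On each of these sampling intervals $\dot e$ is Lipschitz with constant $O(1)$, so $e$ differs from its linear interpolant by $O(h^2)$. On $[0,3h]$, it is bounded in terms of $\psi(0)$. ■

The choice $G_k=0$ is a linear gain and gives width $O(h)$. The order in Proposition 3 is therefore attained.

## III. Arbitrary Memoryless Coupling

To keep $y_k$ small, $G_k$ must know the leading digits of $a_k$, and it can learn them only from $y_k$. Suppose for a moment that $a_k$ is the constant decimal $0.\mathsf{abc}$. From the state $0.0\mathsf{ac}$, the law reads $\mathsf a$ and $\mathsf c$, cancels both, and writes $\mathsf a$ in the place of $\mathsf c$. The next state is $0.0\mathsf{ba}$. The law now reads $\mathsf a$ and $\mathsf b$ and returns to $0.0\mathsf{ac}$ in the same way. Out of three reliable digits, one is thus removed from the error. Our main result says that this scheme can be made robust and that nothing does better.

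**Theorem 5:** Under Assumptions 1–3, there are $c,C>0$ such that, for all sufficiently small $h$,

$$c\,h^{4/3}\le w_{\rm all}(h)\le C\,h^{4/3}.$$

For $N=2$, the same bounds hold for $w_{\rm edge}(h)$. //

*Proof:* *Lower bound.* Let $W$ be as in Lemma 2. It suffices to show that $W\ge c'h^{4/3}$ for some constant $c'>0$. If the same state $e_k$, with $k<K$, is reachable in (6) for two parameters $d$ and $d'$, then the choice $\xi_k=0$ shows that

$$\|d-d'\|_\infty\le2W/h. \tag{9}$$

Put $J:=\lceil2W/(h\sigma)\rceil$ and $\ell:=J\sigma$, so that $2W/h\le\ell\le1/8$. Put $Z:=\lfloor1/(8\ell)\rfloor\ge1/(16\ell)$, and consider the blocks

$$A_z:=2\ell z+\sigma\{0,\dots,J-1\}^\nu\subset[0,1/4]^\nu,\qquad z\in\{0,\dots,Z-1\}^\nu .$$

Distinct blocks are more than $\ell$ apart. By (9), they reach disjoint sets of states at $k=1$, and also at $k=2$.

Fix a block. Each of its $J^\nu$ parameters reaches, at $k=1$, a cube of volume at least $v:=(h\sigma)^\nu$. Let $\mu$ be the largest number of these cubes that share a point, and let $y$ be such a point. The union $S_z$ of the cubes has volume at least $J^\nu v/\mu$.

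From $y$, the corresponding $\mu$ parameters reach the cubes $g_1(y)+h_1(d+[0,\sigma]^\nu)$ at $k=2$. These have disjoint interiors, so their union $S_z'$ has volume at least $\mu v$. Consequently,

$$\operatorname{vol}S_z+\operatorname{vol}S_z'\ge(J^\nu/\mu+\mu)\,v\ge2J^{\nu/2}v .$$

All these sets lie in $[-W,W]^\nu$. Summing over $z$ gives $2(2W)^\nu\ge2Z^\nu J^{\nu/2}v$, and hence

$$J\ge\frac{2W}{h\sigma}\ge Z\sqrt J\ge\frac1{16\sigma\sqrt J}.$$

Thus $J\ge(16\sigma)^{-2/3}$, and $W>h\sigma(J-1)/2\ge c'h^{4/3}$ for small $h$.

*Upper bound.* Let $m$ be the largest integer with $\omega<1/(8m^3)$. For small $h$ we have $m\ge6$. Put $\eta:=1/m^2$ and $\tau:=1/(4m^3)$. We define $G_k$ in (8) so that, at every even $k\ge2$, the state $y_k$ determines a number $\hat a$ with

$$|\hat a-a_{k-1}|\le3\eta/4. \tag{10}$$

At $k=2$, take $\hat a=y_2$.

At an even $k$, let $j:=[m\hat a]_1$. Then $|j|\le m$ and $|a_k-j/m|\le1/m$. Set

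$$G_k(y_k):=-[\hat a]_\eta+5\eta j .$$

Then $y_{k+1}=5\eta j+(a_k-[\hat a]_\eta)$, and the last term has absolute value less than $2\eta$. Hence $|y_{k+1}|\le6/m$, and $j=[y_{k+1}/(5\eta)]_1$ can be read from $y_{k+1}$. Moreover, $r:=y_{k+1}-[y_{k+1}]_\eta$ is congruent to $a_k$ modulo $\eta$. Set

$$G_{k+1}(y_{k+1}):=-j/m-r+\tau j .$$

Then $|y_{k+2}|\le1/m+\omega+3\eta/4\le2/m$. Since $1/m\in\eta\mathbb Z$,

$$y_{k+2}\equiv\tau j+(a_{k+1}-a_k)\pmod\eta .$$

Here $|\tau j|+\omega<\eta/2$ and $\omega<\tau/2$. Therefore $j=[(y_{k+2}-[y_{k+2}]_\eta)/\tau]_1$ can be read from $y_{k+2}$ as well. The new estimate $\hat a:=y_{k+2}+j/m$ satisfies $|\hat a-a_{k+1}|=|\tau j-r|\le3\eta/4$, which is (10) at $k+2$.

Lemma 4 now applies with $\beta=6/m=O(h^{1/3})$. ■

The law just constructed is piecewise affine and, after three initial steps, has period two. On a complete graph, each agent can evaluate it from its own relative measurements. With edge-wise laws on larger graphs there is a further obstacle: whatever one edge writes also changes the disagreements on adjacent edges. A polynomial gain nevertheless remains possible.

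**Theorem 6:** Under Assumptions 1–3, for all sufficiently small $h$,

$$w_{\rm edge}(h)=O\big(h^{1+1/(8N+7)}\big).$$

The law uses periodic sampling and is designed from $h$, $n$, and a spanning tree of the graph. //

*Proof:* See the Appendix. ■

**Remark 7:** If the previous sample and input may be stored, then $a_{k-1}$ is known at step $k$. Canceling it as in [8] gives $y_{k+1}=a_k-a_{k-1}$, and hence width $O(h^2)$. By Theorem 5, no encoding in the disagreement can replace this memory.

We also point out what the theorem does not say. A funnel is prescribed before the costs are known, and the lower bound is a worst case in this sense. The costs in Lemma 2 keep the average moving until the time at which the funnel is tested. Nothing is claimed about the limit of the error for one fixed cost. Moreover, $h$ bounds the smallest gap between samples, not the average gap. //

## IV. Continuous Edge-wise Coupling

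Exchanging digits is a discontinuous operation. A continuous law can only afford to relearn $a_k$ on a short window of its range at each step. Outside this window, its uncertainty grows. Sweeping the window across the range yields a logarithmic gain, and this is optimal.

**Theorem 8:** Let Assumptions 1–3 hold and $N=2$. There are $c,C>0$ such that, for all sufficiently small $h$,

$$c\,h\,\frac{\log\log(1/h)}{\log(1/h)}\le w_{\rm cont}(h)\le C\,h\,\frac{\log\log(1/h)}{\log(1/h)}. \qquad //$$

*Proof:* *Upper bound.* Let $m$ be the largest integer with $m^{2m+1}\omega\le1/2$. It is of order $\log(1/h)/\log\log(1/h)$, so $m\ge6$ for small $h$. Let $j_k$, $k\ge3$, run cyclically through $-m,\dots,m$, and put $I_k:=[(j_k-2)/m,(j_k+2)/m]$.

Let $E_2$ be the identity. For $k\ge3$, let $E_k$ be the continuous function with $E_k(0)=0$ that has slope $1$ on $I_k$ and slope $1/m$ elsewhere. Define

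$$G_k(y):=E_{k+1}\big(E_k^{-1}(y)\big)-E_k^{-1}(y).$$

With $s_k:=E_k^{-1}(y_k)$, the recursion (8) reads

$$E_{k+1}(s_{k+1})-E_{k+1}(s_k)=a_k-s_k .$$

Thus $s_{k+1}-s_k=\theta_k(a_k-s_k)$ with $\theta_k\in[1,m]$, and we may take $\theta_k=1$ if $s_k,a_k\in I_{k+1}$. The error $\varepsilon_k:=|s_k-a_k|$ satisfies

$$\varepsilon_2\le\omega,\qquad\varepsilon_{k+1}\le(\theta_k-1)\varepsilon_k+\omega .$$

Suppose that $\varepsilon_k\le\omega$. For $0\le r\le2m$, we then have $\varepsilon_{k+r}\le m^r\omega\le1/(2m)$ and $|a_{k+r}-a_k|\le1/(2m)$. For one such $r$, we also have $|a_k-j_{k+r+1}/m|\le1/(2m)$. Then $s_{k+r}$ and $a_{k+r}$ lie in $I_{k+r+1}$, and so $\varepsilon_{k+r+1}\le\omega$ again.

It follows that $\varepsilon_k\le1/(2m)$ for all $k\ge2$, and

$$|y_{k+1}|\le|E_{k+1}(s_k)|+\varepsilon_k\le\frac{|s_k|+4}m+\frac1{2m}\le\frac6m .$$

Lemma 4 gives the claim.

*Lower bound.* Put $\Lambda:=\log(1/\sigma)$, $\rho:=(\log\Lambda)/(64\Lambda)$, and $W:=\rho h/4$. Seeking a contradiction, assume that a continuous law enforces $\psi$ with $\limsup\psi<W$. By (3), we may apply Lemma 2 to a single component.

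For $1\le k\le K$ and $S\subseteq[0,1/4]$, let $R_k(S)$ be the set of states $e_k$ that are reachable with $d\in S$. By continuity, $R_k(S)$ is an interval if $S$ is an interval, and it is compact if $S$ is compact. We construct a partition of $[0,1/4]$ for each $k$, and show that its entropy must decrease at every step.

Fix $k$. Put $b_0:=0$ and

$$b_{i+1}:=\max\{d\in[0,1/4] : R_k(\{d\})\cap R_k([0,b_i])\ne\emptyset\},$$

and stop on reaching $1/4$. The set $R_k(\{d\})$ contains an interval of length $h\sigma$ that depends continuously on $d$. Hence $b_{i+1}>b_i$ as long as $b_i<1/4$.

Define the cells $C_1:=[0,b_1]$ and $C_i:=(b_{i-1},b_i]$ for $i\ge2$. By construction,

$$R_k(C_i)\cap R_k(C_j)=\emptyset\qquad\text{for } j\ge i+2. \tag{11}$$

Considering even and odd indices separately, we obtain

$$\sum_i|R_k(C_i)|\le4W=\rho h. \tag{12}$$

In particular, there are at most $\rho/\sigma$ cells, so the construction terminates.

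Now let $k<K$, and put $\hat C_i:=C_{i-1}\cup C_i$, with $C_0:=\emptyset$. Some state is reachable both for $b_i$ and for some $d\le b_{i-1}$, and (11) forces $d\in\hat C_i$. One more step with $\xi_k=0$ produces two states at distance $h_k(b_i-d)$. Thus

$$|R_{k+1}(\hat C_i)|\ge h\,|C_i|. \tag{13}$$

Let $C'_j$ be the cells at step $k+1$, and put $r_j:=|R_{k+1}(C'_j)|/h$. By (12), $\sum_jr_j\le\rho$. Call $C_i$ *good* if $\hat C_i$ lies in a single cell $C'_j$. In that case, (13) gives $|C_i|\le r_j$.

For any other $C_i$, (13) bounds $|C_i|$ by the sum of the $r_j$ over the cells $C'_j$ that meet $\hat C_i$. The intervals $\hat C_i$ with indices of one parity are disjoint. Hence at most four of the $\hat C_i$ meet a given $C'_j$ without being contained in it. The cells that are not good therefore have total length at most $4\rho$.

Let $d$ be uniformly distributed on $[0,1/4]$, and let $\delta_k$ be the length of the cell at step $k$ that contains $d$. The entropy $H_k:=\mathbb E\log(1/(4\delta_k))$ satisfies $0\le H_k\le\log(\rho/\sigma)\le\Lambda$. Put $X:=\delta_k/\delta_{k+1}$, and let $\mathcal G$ be the event that $d$ lies in a good cell. The preceding estimates give

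$$\mathbb P(\mathcal G^c)\le16\rho,\qquad\mathbb E[X\mathbf 1_{\mathcal G}]\le4\sum_jr_j\le4\rho,\qquad\mathbb EX\le\mathbb E\frac1{4\delta_{k+1}}\le\frac\rho\sigma .$$

Use $\log X\le\log A+X/A$, with $A=4\rho$ on $\mathcal G$ and $A=1/\sigma$ on $\mathcal G^c$. For small $h$ we have $16\rho\le1/2$, and so

$$H_{k+1}-H_k=\mathbb E\log X\le\tfrac12\log(4\rho)+16\rho\Lambda+2=-\tfrac14\log\Lambda+\tfrac12\log\frac{\log\Lambda}{16}+2 .$$

For small $h$, the right-hand side is at most $-1$, and $K-1>\Lambda$. Then $H_K\le\Lambda-(K-1)<0$, a contradiction. ■

## V. Conclusion

With bounded Lipschitz gradients and predetermined samples at least $h$ apart, the narrowest funnel that a memoryless diffusive coupling can enforce has width of order $h^{4/3}$. For two agents, this order is reached edge-wise, while continuous laws gain only a logarithmic factor over order $h$. These lower bounds apply in particular to any design that, like the one in [4], is meant to work on every connected undirected graph. For three or more agents, the exact edge-wise exponent remains open: it lies between $1+1/(8N+7)$ and $4/3$. The optimal order for continuous laws on such graphs is also open.

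## References

[1] J. Wang and N. Elia, "Control approach to distributed optimization," in *Proceedings of the 48th Annual Allerton Conference*, 2010, pp. 557–561.

[2] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Transactions on Control of Network Systems*, vol. 5, no. 3, pp. 1245–1260, 2018.

[3] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709.

[4] J. G. Lee, T. Berger, S. Trenn, and H. Shim, "Utility of edge-wise funnel coupling for asymptotically solving distributed consensus optimization," in *Proceedings of the European Control Conference*, 2020.

[5] J. G. Lee, T. Berger, S. Trenn, and H. Shim, "Edge-wise funnel output synchronization of heterogeneous agents with relative degree one," *Automatica*, 2023, arXiv:2110.05330.

[6] L. Lanza, D. Dennstädt, K. Worthmann, P. Schmitz, G. D. Şen, S. Trenn, and M. Schaller, "Sampled-data funnel control and its use for safe continual learning," *Systems & Control Letters*, 2024.

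[7] T. Berger, H. Gernandt, and P. Mitra, "Euler time-discretization of funnel-controlled dynamics," arXiv:2610.27185, 2026.

[8] W.-C. Su, S. V. Drakunov, and Ü. Özgüner, "An $O(T^2)$ boundary layer in sliding mode for sampled-data systems," *IEEE Transactions on Automatic Control*, vol. 45, no. 3, pp. 482–485, 2000.

[9] R. Seeber and B. Andritsch, "Proper implicit discretization of the super-twisting controller—without and with actuator saturation," arXiv:2406.16094.

[10] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM Journal on Control*, vol. 6, no. 1, pp. 131–147, 1968.

[11] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*. Springer, 1999.

[12] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," arXiv:cs/0601007.

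[13] Z. Artstein and G. Weiss, "State nullification by memoryless output feedback," *Mathematics of Control, Signals, and Systems*, vol. 17, pp. 38–56, 2005.

[14] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

[15] J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," *Automatica*, vol. 50, no. 2, pp. 635–640, 2014.

## Appendix: Proof of Theorem 6

We begin with a lemma on time-varying linear gains. Its starting point, the use of reciprocal eigenvalues as gains, is standard in finite-time consensus [15].

**Lemma 9:** Let $\mathcal S$ be a set of $r$ positive numbers, and let $P,Q:\mathcal S\to\mathbb R$ with $Q\le0$. There are gains $\kappa_1,\dots,\kappa_{2r+2}$ such that, for each $\lambda\in\mathcal S$, applying the maps $\zeta\mapsto(1-\kappa_t\lambda)\zeta+\lambda$ in succession gives $\zeta\mapsto P(\lambda)\zeta+Q(\lambda)$. //

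*Proof:* We regard functions on $\mathcal S$ as vectors, with entrywise operations. For $p\in\mathbb R^{\mathcal S}$, let $\pi_p$ be the polynomial of degree at most $r$ with $\pi_p(0)=1$ and $\pi_p=p$ on $\mathcal S$. The roots of $\pi_0$ are the elements $\lambda_1<\dots<\lambda_r$ of $\mathcal S$. Hence, for small $p$, the polynomial $\pi_p$ has $r$ simple positive roots that depend continuously on $p$.

Take the reciprocals of these roots as gains, starting with the smallest root. The resulting map is $\zeta\mapsto p\zeta+q(p)$ with $q$ continuous, and $q_0:=q(0)$ satisfies

$$q_0(\lambda_i)=\lambda_i\sum_{t=i}^r\ \prod_{t'>t}\Big(1-\frac{\lambda_i}{\lambda_{t'}}\Big)>0 .$$

Now precede these $r$ steps by one step with a large gain $\kappa$, and take $p=R/(1-\kappa\lambda)$. This realizes $\zeta\mapsto R\zeta+q_\kappa(R)$, where $q_\kappa(R):=\lambda p+q(p)$. On any bounded set of vectors $R$, the map $q_\kappa$ is continuous for large $\kappa$ and tends to $q_0$ uniformly as $\kappa\to\infty$.

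Apply two such blocks, the first with $P/R$ and the second with $R$. The composition has linear part $P$, and its constant part equals $Q$ if

$$R=\frac{Q-q_\kappa(R)}{q_\kappa(P/R)} .$$

Put $R_0:=(Q-q_0)/q_0\le-1$. On the cube $\|R-R_0\|_\infty\le1/2$, the right-hand side is continuous for large $\kappa$ and tends uniformly to $R_0$. Brouwer's theorem provides a solution. ■

*Reduction.* Let $B$ be the incidence matrix of a spanning tree. The matrix $M:=B^\top B$ is positive definite and has integer entries. Let $r\le N-1$ be the number of its distinct eigenvalues, and put $T:=4r+5$ and $C_0:=\|M^{-1}B^\top\|_\infty$.

We take $t_k=kh$ and treat each component separately, so that $x\in\mathbb R^N$. Put $z_k:=B^\top x(t_k)/(C_0h)$ and apply the input $-C_0Bv_k$, where each entry of $v_k$ depends only on $k$ and on the same entry of $z_k$. This law is edge-wise, and

$$z_{k+1}=z_k+M(a_k-v_k),\qquad\|a_k\|_\infty\le1 .$$

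Here $a_k$ is the mean of $-C_0^{-1}M^{-1}B^\top\mathrm{col}(\partial f_i(x_i))$ over the sampling interval.

We first assume that $\|a_{k+1}-a_k\|_\infty\le\omega$ for $k\ge2r+2$, where $\omega\le m^{-2T-5}$ and $m$ is a large integer. We will construct a law with $z_k=O(1/m)$ for all large $k$.

*A rewriting routine.* Consider $z^+=z+M(b-v)$ with constant $b$. By Lemma 9 and diagonalization of $M$, suitable inputs $v=\kappa_tz$ take $z$ to $P(M)z+Q(M)b$ in $2r+2$ steps. The routine has $T$ steps, in three parts.

1) Use $(P,Q)=(0,-1)$. This gives $z=-b$, so each edge knows its entry of $b$.
2) In one *middle step*, each edge chooses its entry of a vector $w$ and applies $v=-z+w$. This gives $z=-b-Mw$.
3) Use $P=Q=-1/\lambda$. This gives $z=w$.

Suppose that an error of norm at most $\delta$ is added in each step. Then $-z=b+O(\delta)$ at the middle step, and $z=w+O(\delta)$ at the end, whatever the initial state $z_{\rm in}$. All states and inputs of the routine are bounded in the maximum norm by

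$$C_1\big(\|z_{\rm in}\|_\infty+\|b\|_\infty+\|w\|_\infty+\delta\big),$$

where $C_1\ge1$ depends only on $M$.

*Two channels.* Fix an integer $D>14C_1$, and put

$$\eta:=m^{-T-3},\quad s_1:=\frac1m,\quad s_2:=\frac\eta D,\quad\delta_1:=\eta,\quad\delta_2:=\omega,\quad\gamma:=\frac1{30mD}.$$

Then $\delta_\iota=O(m^{-T-2}s_\iota)$ for $\iota=1,2$. Split the state into the channels $z^{(1)}:=[z]_\eta$ and $z^{(2)}:=z-z^{(1)}$.

Define the set of *labels* $\mathcal A:=\{js_1+is_2: j,i\in\mathbb Z,\ |j|\le m,\ 0\le i<D\}$. Since it has at most $3mD$ elements, we can give them distinct codes $\chi(\alpha)\in[0,1]\cap10\gamma\mathbb Z$. Every number $a$ with $|a|\le1+s_1/4$ has a decomposition

$$a=\alpha+\beta^{(1)}+\beta^{(2)},\qquad\alpha\in\mathcal A,\quad\beta^{(1)}\in\eta\mathbb Z,\quad|\beta^{(\iota)}|\le s_\iota. \tag{14}$$

Indeed, take $j=[ma]_1$, choose $i$ so that $a-is_2$ is within $s_2/2$ of $\eta\mathbb Z$, and let $\beta^{(2)}$ be this remainder. We apply $\chi$ and (14) entrywise.

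Time is divided into phases of $T$ steps. In each phase, one channel $\mu$ holds a label while the other channel $\mu'$ is rewritten. The roles alternate. We claim that, at the first step $k$ of each phase,

$$\begin{aligned}&a_k=\alpha+b^{(1)}+b^{(2)},\quad\alpha\in\mathcal A^{N-1},\quad b^{(1)}\in\eta\mathbb Z^{N-1},\quad\|b^{(\iota)}\|_\infty\le2s_\iota,\\&z^{(\mu)}=s_\mu\chi(\alpha)+\gamma b^{(\mu)}+O(\delta_\mu),\qquad\|z^{(\mu')}\|_\infty\le2s_{\mu'}.\end{aligned} \tag{15}$$

*One phase.* Assume (15). At every step, each edge reads its label by rounding $z^{(\mu)}/s_\mu$ to the nearest code. It computes

$$v^{(\mu)}:=\hat b^{(\mu)}:=\big(z^{(\mu)}-s_\mu\chi(\alpha)\big)/\gamma .$$

It obtains $v^{(\mu')}$ by applying the routine to $z^{(\mu')}$, with a vector $w$ specified below that satisfies $\|w\|_\infty\le2s_{\mu'}$. The total input is $v=\alpha+[v^{(1)}]_\eta+v^{(2)}$.

If the labels are read correctly, the next state is the sum of

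$$z^{(1)}+M\big(b^{(1)}-[v^{(1)}]_\eta\big)\in\eta\mathbb Z^{N-1}\qquad\text{and}\qquad z^{(2)}+M\big(b^{(2)}-v^{(2)}\big)+O(\omega).$$

As long as the second vector has norm less than $\eta/2$, these two vectors are the new channels. Each channel then obeys

$$z^{(\iota)+}=z^{(\iota)}+M\big(b^{(\iota)}-v^{(\iota)}\big)+O(\delta_\iota).$$

We verify both conditions by induction over the steps of the phase. The deviation $\Delta:=z^{(\mu)}-s_\mu\chi(\alpha)-\gamma b^{(\mu)}$ satisfies

$$\Delta^+=\Delta-M\Delta/\gamma+O(\delta_\mu).$$

Hence $\Delta=O(m^T\delta_\mu)=O(s_\mu/m^2)$ throughout the phase. For large $m$, it follows that

$$\|z^{(\mu)}/s_\mu-\chi(\alpha)\|_\infty<5\gamma,\qquad\|z^{(\mu)}\|_\infty\le2s_\mu,\qquad\hat b^{(\mu)}=b^{(\mu)}+O(s_\mu/m).$$

In particular, the labels are read correctly. The routine keeps $\|z^{(\mu')}\|_\infty\le7C_1s_{\mu'}$. Since $7C_1s_2<\eta/2$, the second condition holds as well.

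At the middle step, the edges also know $\hat b^{(\mu')}:=-z^{(\mu')}=b^{(\mu')}+O(\delta_{\mu'})$. They form

$$\hat a:=\alpha+[\hat b^{(1)}]_\eta+\hat b^{(2)}=a_k+O(s_1/m),$$

decompose it as $\hat a=\alpha'+\beta^{(1)}+\beta^{(2)}$ according to (14), and choose

$$w:=s_{\mu'}\chi(\alpha')+\gamma\beta^{(\mu')}.$$

Then $a_{k+T}=\alpha'+\tilde b^{(1)}+\tilde b^{(2)}$, where

$$\tilde b^{(1)}:=\beta^{(1)}+b^{(1)}-[\hat b^{(1)}]_\eta\in\eta\mathbb Z^{N-1},\qquad\tilde b^{(2)}:=\beta^{(2)}+b^{(2)}-\hat b^{(2)}+a_{k+T}-a_k .$$

We have $\tilde b^{(\iota)}=\beta^{(\iota)}+O(s_\iota/m)$ for both channels, and $\tilde b^{(\mu')}=\beta^{(\mu')}+O(\delta_{\mu'})$. The phase ends with $z^{(\mu')}=w+O(\delta_{\mu'})$. Thus (15) holds at $k+T$ with the roles exchanged. The constant in its error term comes only from the routine, so it does not grow from phase to phase.

*Initialization and conclusion.* In the first $2r+2$ steps, run part 1) of the routine on the unsplit state. Since $P=0$ and $\|a_k\|_\infty\le1$, this gives $z=O(1)$ for every initial state.

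Next, run the whole routine once on the unsplit state, with $b=a_{2r+2}$ and errors $O(\omega)$. At its middle step, decompose $-z$ as $\alpha+\beta^{(1)}+\beta^{(2)}$ by (14), and choose $w=s_2\chi(\alpha)+\gamma\beta^{(2)}$. The final state is $w+O(\omega)$, so $z^{(1)}=0$ and (15) holds with $\mu=2$. From then on, $z_k=O(1/m)$.

For $k\ge2r+2$, all inputs in this analysis are bounded by a constant $C_2$ that does not depend on $m$ or $\omega$. Saturate $v_k$ at $\pm C_2$ for these $k$. The agents then have bounded speed, so the assumed bound on $a_{k+1}-a_k$ does hold, with $\omega$ a constant multiple of $h$. Consequently, the saturation is never active.

Take $m:=\lfloor\omega^{-1/(2T+5)}\rfloor$. As in Lemma 4, the initial transient is bounded in terms of $\psi(0)$, and the motion between samples adds $O(h^2)$. The disagreements on the tree, and hence on all edges, are therefore eventually $O(h/m+h^2)$, uniformly in the costs. Since $2T+5=8r+15\le8N+7$, the theorem follows. ■
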